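# Symmetry Breaking in Parameterized Quantizers for Constant-Beamwidth Antennas

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every reproduction point of a quantizer may tune its own distortion parameter, a uniform source suggests tuning all of them alike. We show that this rule can fail in the constant-beamwidth model of unmanned aerial vehicle (UAV) deployment, where the parameter is the flight height.

In the plane, we give an explicit condition under which no common-height deployment is asymptotically optimal. For path-loss exponent $\alpha=2$, it says that the beam is narrower than $90^\circ$. For sufficiently large $\alpha$ and beamwidth $O(\alpha^{-1/2})$, the condition is also necessary. For sufficiently large $\alpha$ and beamwidth at most a small multiple of $\alpha^{-1/2}$, we determine the global asymptotic optimum: a hexagonal lattice whose three sublattices fly at three different heights.

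For every beamwidth and dimension $d\ge2$, we also find a critical exponent. If $\alpha>d(d-1)$, the heights in optimal deployments of $N$ UAVs are $O(N^{-1/d})$. If $\alpha<d(d-1)$, a positive fraction of them exceeds any given multiple of $N^{-1/d}$, and no periodic deployment is asymptotically optimal.

## I. Introduction

Guo, Walk and Jafarkhani [1] proposed to optimize a quantizer jointly over its points and over one distortion parameter per point. In their application, the points are ground positions of UAVs and the parameters are flight heights. For a cosine antenna pattern and a uniform source on an interval, they proved that a common height is optimal. Simulations in [1], [2] suggest the same in the plane, with hexagonal regions. Once a common height is imposed, the optimality of hexagons follows from Fejes Tóth's moment theorem [3], see [2], [4]. Congruent hexagons also remain optimal in certain location problems that permit regions of unequal size [5], [6].

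We ask whether a uniform source by itself calls for a common parameter. We use the other customary antenna model, with constant gain inside a cone and no gain outside [7], [8]. Here the answer is no, for two separate reasons.

First, the footprints of neighboring UAVs overlap, and a user in the overlap can choose the lower UAV. This rewards height differences. Theorem 1 gives a condition under which the reward exceeds the cost. For large path-loss exponents and correspondingly narrow beams, Theorem 2 shows that the condition is sharp, and identifies the global optimum for the narrowest beams. The competitors are arbitrary: no lattice structure, height bound or connectedness of regions is assumed.

Second, lowering UAVs slightly saves power at first order and opens only tiny coverage holes, which a few very high UAVs can serve. Theorem 3 shows that this forces unbounded height ratios when $\alpha<d(d-1)$, while optimal deployments contain no such high UAVs when $\alpha>d(d-1)$. Its proof needs no knowledge of the optimal regions.

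The proof of Theorem 2 borrows two ideas. Charging errors to defects of a nearly regular triangulation follows Theil [9]. Adding local terms that cancel in the total is used by Hales [10] and by Muratov and Simon [11]. Our results make no claim about the cosine pattern of [1].

*Notation.* The closed ball with center $c$ and radius $r$ is $B(c,r)$, and $|A|$ is the volume of $A$. For $u\in\mathbb R^3$, we write $\bar u$ for the mean of its entries and $u'=u-(\bar u,\bar u,\bar u)$. The positive constants $c,C$ may change from line to line.

## II. System model

Users are uniformly distributed in $\Omega=[0,1]^d$. The $n$th UAV has ground position $q_n$ and height $h_n\ge0$. Its beam is a downward cone of half-angle $\theta\in(0,\pi/2)$, so its *footprint* is $B_n=B(q_n,R_n)$ with $R_n=h_n\tan\theta$. We use the radius $R_n$ as the parameter.

A user at $\omega\in B_n$ needs power proportional to $(\|\omega-q_n\|^2+h_n^2)^{\alpha/2}$, where $\alpha>0$. With $\gamma=\alpha/2$ and $\tau=\tan^2\theta$, the distortion function is therefore, up to a constant factor,

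$$
D_n(\omega)=\begin{cases}\big(R_n^2+\tau\|\omega-q_n\|^2\big)^\gamma,&\omega\in B_n,\\ \infty,&\omega\notin B_n.\end{cases}\tag{1}
$$

Each user is *served* by a UAV attaining $D=\min_nD_n$, with ties broken by index. A finite value of $\int_\Omega D$ forces the footprints to cover $\Omega$. Minimizing the $p$th moment of the power replaces $\alpha$ by $p\alpha$, so large exponents also describe criteria that emphasize the worst-served users.

On $B_n$ we have

$$
R_n^\alpha\le D_n\le(1+\tau)^\gamma R_n^\alpha .\tag{2}
$$

If $R_n$ is increased by $s$, the new distortion on the old footprint is at most

$$
\big(D_n^{1/\alpha}+s\big)^\alpha .\tag{3}
$$

## III. Optimizing quantizers with a parameter-dependent range

Let $\bar D^*(N)$ be the minimum of $\bar D=\int_\Omega D$ over all $N$-level quantizers. Projecting ground positions onto $\Omega$ and capping radii at its diameter does no harm, so the minimum exists by compactness and Fatou's lemma.

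For a periodic deployment with $N$ UAVs on a flat torus $\mathbb T$, define the scale-invariant distortion

$$
J=\Big(\frac N{|\mathbb T|}\Big)^{\alpha/d}\frac1{|\mathbb T|}\int_{\mathbb T}D .
$$

Let $J^*$ be its infimum over all periodic deployments. We call a periodic deployment *optimal* if it attains $J^*$.

**Lemma 1.** *We have $N^{\alpha/d}\bar D^*(N)\ge J^*>0$ for every $N$, and $N^{\alpha/d}\bar D^*(N)\to J^*$.*

*Proof.* Repeating a quantizer for $\Omega$ periodically does not increase its distortion. Conversely, restrict a finely scaled periodic deployment to $\Omega$. The boundary affects a vanishing fraction of its UAVs and of its distortion. Finally, $D\ge\min_n\|\omega-q_n\|^\alpha$, and half of $\Omega$ has distance at least $cN^{-1/d}$ from all $q_n$. ∎

### A. Local optimality conditions

Let $d=2$. Let $T_0$ be an equilateral triangle with vertices $p_1,p_2,p_3$ on the unit circle, and put $A_0=|T_0|=3\sqrt3/4$.

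For $\|v\|\le1/10$, place a UAV of radius $\|v-p_i\|$ at $p_i$, and extend by repeated reflection in the sides. We call the result the *crystal* with offset $v$. Its ground positions form the hexagonal lattice, and its height is constant on each of three sublattices. The offset $v=0$ gives a common height.

Three footprints with a common point $v$ always cover the triangle of their centers. Indeed, for $\omega$ in the triangle, some center $p_i$ satisfies $\langle p_i-\omega,v-\omega\rangle\le0$, and then $\|\omega-p_i\|\le\|v-p_i\|$. In a crystal no fourth footprint meets $T_0$. Its distortion is

$$
J(v)=\frac{(2A_0)^\gamma}{A_0}F(v),\qquad F(v)=\int_{T_0}\min_{i\le3}D_i .
$$

Put $r(\omega)=\min_i\|\omega-p_i\|$ and $g=1+\tau r^2$, and define

$$
S=\int_{T_0}g^{\gamma-2}\Big[\Big(1-\frac1\tau\Big)g+(\gamma-1)(1-r^2)\Big]d\omega .\tag{4}
$$

**Lemma 2.** *For fixed $\alpha$ and $\theta$, we have $F(v)=F(0)+\gamma S\|v\|^2+O(\|v\|^3)$.*

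*Proof.* See Appendix A. ∎

**Theorem 1.** *Let $d=2$. Every $N$-level quantizer with a common height satisfies $N^\gamma\bar D\ge J(0)$. If $S<0$, then $J^*<J(0)$, so a common height is not asymptotically optimal.*

*Proof.* Let $H$ be a regular hexagon of area $1/N$ centered at the origin. The moment theorem [3] states that, for nondecreasing $f$,

$$
\int_\Omega\min_nf(\|\omega-q_n\|)\,d\omega\ge N\int_Hf(\|\omega\|)\,d\omega .
$$

Let $R$ be the common radius of a covering. The choice $f=\mathbf 1_{(R,\infty)}$ shows that $R$ is at least the circumradius of $H$. The choice $f(t)=(R^2+\tau t^2)^\gamma$ then gives the first claim. Lemma 2 gives the second. ∎

*Example 1.* For $\alpha=2$ we have $S=A_0(1-1/\tau)$, which is negative exactly when $2\theta<90^\circ$. The mean of $r^2$ on $T_0$ is $5/12$. Hence for $\alpha=4$ the condition is $5\tau^2+14\tau<12$, or $2\theta$ below about $79^\circ$.

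For $\gamma\ge1$ and $\gamma\tau<1$, the bracket in (4) is at most $\gamma-1/\tau$, so $S<0$.

### B. The optimal planar quantizer for large exponents

We now let $\alpha\to\infty$ with $\gamma\tau\to\beta$. In the variables $u_i=\alpha\ln R_i$, the distortion of one triangle becomes

$$
F_\beta(u)=\int_{T_0}\ \min_{i:\,\|\omega-p_i\|\le1}e^{u_i+\beta\|\omega-p_i\|^2}\,d\omega .
$$

For $\beta>0$, the ratio $S/\gamma$ tends to

$$
S_\beta=\int_{T_0}\Big(1-r^2-\frac1\beta\Big)e^{\beta r^2}d\omega .
$$

**Lemma 3.** *Consider $F_\beta$ on the plane $\bar u=0$.*

*(i) If $\beta>0$ and $S_\beta\ge0$, then $0$ is its only minimizer, and $F_\beta(u)\ge F_\beta(0)+c\|u\|^3$ near $0$.*

*(ii) There is $\beta_0>0$ such that, for $0\le\beta\le\beta_0$, it has a unique minimizer $u^*$ up to permutations. The entries of $u^*$ differ pairwise by more than $2\beta$. In a neighborhood of $u^*$ in $\mathbb R^3$, we have $F_\beta(u)=\sum_im_ie^{u_i}$ with constants $m_i>0$.*

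*Proof.* See Appendix B. ∎

To pass from one triangle to arbitrary deployments, fix a sufficiently small absolute constant $\delta>0$. Call three UAVs a *good triple* if:

- their footprints have a common point;
- their radii are at most $1+\delta$;
- their ground positions span a triangle $T$ with $|T|\ge A_0-\delta$.

Among triangles in a unit disc, only inscribed equilateral ones have the maximal area $A_0$. By compactness, a good triple is therefore nearly congruent to $T_0$, and its radii are close to $1$.

Write the angles of $T$ as $\pi/3+\sigma_i$. Given a number $F^*$ and a function $\psi$, define

$$
\Lambda=\int_T\min_{i\le3}D_i-(1+\gamma)F^*\frac{|T|}{A_0}+\gamma F^*+\sum_{i=1}^3\psi(u_i)\sigma_i .\tag{5}
$$

The last term cancels around any vertex that belongs to six triangles.

**Lemma 4.** *Fix $b,M>0$, and let $\alpha$ be sufficiently large in terms of them. Suppose that $\alpha\tau\le b$, $1/M\le F^*\le M$ and $|\psi|\le M$. If $\Lambda\ge-\eta$ for every good triple, where $\eta\ge0$, then*

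$$
J^*\ge\frac{(2A_0)^\gamma}{A_0}(F^*-2\eta).
$$

*If $\eta=0$, every periodic deployment attaining this bound has, after scaling, a triangulation that uses all its UAVs and consists of good triples with $\Lambda=0$.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $d=2$. There is $b_0>0$, and for every $b>0$ there is $\alpha_0(b)$, such that the following hold when $\alpha\ge\alpha_0(b)$ and $\alpha\tan^2\theta\le b$.*

*(a) The hexagonal lattice with a common height is optimal if and only if $S\ge0$. In that case it is the only optimal periodic deployment, up to similarity.*

*(b) If also $\alpha\tan^2\theta\le b_0$, then $J^*=\min_vJ(v)$. The optimal periodic deployment is unique up to similarity, and it is a crystal with three different heights.*

*Moreover, $J^*/\min_vJ(v)\to1$ as $\alpha\to\infty$, uniformly for $\alpha\tan^2\theta\le b$.*

*Proof.* See Appendix D. ∎

*Example 2.* Let $\alpha\to\infty$ and $\alpha\tau\to0$, and put $\vartheta=2\pi/\sqrt{27}-1\approx0.209$. By Appendix B, the three optimal regions have limiting areas in the ratio $(1+\vartheta):1:(1-\vartheta)$. The limiting values of $h_i^\alpha$ are inversely proportional to these areas, and

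$$
J^*/J(0)\to(1-\vartheta^2)^{1/3}\approx0.985 .
$$

*Remark.* Both signs of $S$ occur in (a). The negative sign was found in Example 1. For large $\beta$, the weight $e^{\beta r^2}$ concentrates at the center of $T_0$, where $1-r^2$ has a conical zero. The weighted mean of $1-r^2$ is then asymptotic to $2/\beta$, so $S_\beta>0$.

### C. The range of the optimal heights in any dimension

**Theorem 3.** *Fix $d\ge2$, $\alpha>0$ and $\theta\in(0,\pi/2)$.*

*(a) If $\alpha>d(d-1)$, there is $C$ such that, for all large $N$, every optimal $N$-level quantizer satisfies $\max_nR_n\le CN^{-1/d}$.*

*(b) If $\alpha<d(d-1)$, then for every $H>0$ there is $\varepsilon_H>0$ with the following property. For all large $N$, every $N$-level quantizer with $\bar D\le(1+\varepsilon_H)\bar D^*(N)$ has at least $\varepsilon_HN$ radii larger than $HN^{-1/d}$. In particular, no periodic deployment is optimal, and a common height is not asymptotically optimal.*

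*Proof.* See Appendix E. ∎

*Remark.* In the plane, the critical value is the free-space exponent $\alpha=2$. For $d\ge3$, the quadratic case $\alpha=2$ falls under (b).

## IV. Conclusion

For constant-beamwidth antennas, identical UAVs serving a uniform source can do strictly better with unequal heights. For large exponents and narrow beams, we located the planar transition exactly and proved that a three-height crystal is globally optimal for the narrowest beams. Below the exponent $d(d-1)$, no finite set of height levels on the natural scale is asymptotically optimal.

The constants $\alpha_0$ and $b_0$ are not explicit. We have not proved that the $90^\circ$ condition is globally sharp at $\alpha=2$, and Theorem 3 leaves the case $\alpha=d(d-1)$ open.

## Appendix A: Proof of Lemma 2

The perpendicular bisectors divide $T_0$ into three congruent kites. Let $I$ be the segment separating two of them. For a smooth function $f$ of $r$, the divergence theorem on one kite gives

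$$
\sqrt3\int_If=\frac13\int_{T_0}(2f+rf').\tag{6}
$$

Write $R_i^2=1+w_i$, where $w_i=\|v\|^2-2\langle v,p_i\rangle$. Up to errors $O(\|v\|^3)$,

$$
\sum_iw_i=3\|v\|^2,\qquad\sum_iw_i^2=6\|v\|^2,\qquad\sum_{i<j}(w_i-w_j)^2=18\|v\|^2 .
$$

We may ignore the footprint restriction in (1). It changes the serving UAV only where $r\ge1-O(\|v\|)$. That set has area $O(\|v\|^2)$, and the distortion there changes by $O(\|v\|)$.

If each UAV keeps its kite, Taylor's formula gives the increase

$$
\gamma\|v\|^2\int_{T_0}\big[g^{\gamma-1}+(\gamma-1)g^{\gamma-2}\big]+O(\|v\|^3).
$$

The best boundary between UAVs $i$ and $j$ is shifted by $|w_i-w_j|/(2\sqrt3\,\tau)$. To leading order, the saving across this strip falls linearly from $\gamma g^{\gamma-1}|w_i-w_j|$ to zero. By (6), the total saving is, up to $O(\|v\|^3)$,

$$
\sum_{i<j}\frac{\gamma(w_i-w_j)^2}{4\sqrt3\,\tau}\int_Ig^{\gamma-1}
=\gamma\|v\|^2\int_{T_0}\Big[\frac{g^{\gamma-1}}\tau+(\gamma-1)r^2g^{\gamma-2}\Big].
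$$

Subtracting the saving from the increase proves the lemma. ∎

## Appendix B: Proof of Lemma 3

By symmetry, assume $u_1\le u_2\le u_3$.

**(i)** The three unit discs share only the center of $T_0$. Starting from the kite partition, we therefore get

$$
F_\beta(u)=\frac{F_\beta(0)}3\sum_ie^{u_i}-\sum_{i<j}\Gamma_{ij},
$$

where $\Gamma_{ij}$ is the saving from users in kite $j$ who switch to UAV $i$.

Let $t$ be the distance beyond the bisector toward $p_j$, and $y$ the distance from the side $p_ip_j$. The squared distances to $p_i$ and $p_j$ are $\frac34+y^2+t^2\pm\sqrt3\,t$. The footprint of $i$ is given by $y\le y(t)$, where $y(t)^2=\frac14-\sqrt3\,t-t^2$ and $t\le t_1=1-\sqrt3/2$. Thus

$$
\Gamma_{ij}=\int_0^{t_1}\big(e^{u_j-\sqrt3\beta t}-e^{u_i+\sqrt3\beta t}\big)_+\,\ell(t)\,dt,
\qquad
\ell(t)=\int_0^{y(t)}e^{\beta(3/4+y^2+t^2)}dy .
$$

We have $\int_0^Ye^{\beta y^2}dy\le\int_0^Ye^{\beta Yy}dy\le e^{\beta Y^2}/(\beta Y)$. Hence the logarithm of the first integral has derivative at least $\beta/2$ with respect to $Y^2$. It follows that

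$$
\frac{\ell(t)}{\ell(0)}\le e^{\beta t^2-\beta(\sqrt3t+t^2)/2}\le e^{-\frac25\sqrt3\beta t}\qquad(0\le t\le t_1).
$$

By (6) and $S_\beta\ge0$,

$$
\sqrt3\,\ell(0)=\frac23\int_{T_0}(1+\beta r^2)e^{\beta r^2}\le\frac23\beta F_\beta(0).
$$

Substituting $\zeta=\sqrt3\beta t$ gives

$$
\frac{3\Gamma_{ij}}{F_\beta(0)}\le\frac23\int_0^{(u_j-u_i)/2}\big(e^{u_j-\zeta}-e^{u_i+\zeta}\big)e^{-2\zeta/5}d\zeta .\tag{7}
$$

Put $X_i=e^{u_i/3}$, so that $X_1X_2X_3=1$. Replacing $e^{-2\zeta/5}$ by the larger $e^{-\zeta/3}$ turns the right side of (7) into $\frac12X_j^3+X_i^3-\frac32X_i^2X_j$. Summing over the three pairs and factoring,

$$
\frac{3F_\beta(u)}{F_\beta(0)}-3\ge\frac12(X_2-X_1)^2(3X_3-X_2-2X_1)\ge0 .
$$

For the pair $(1,3)$, the replacement discarded an amount that is positive for $u\ne0$ and at least $c(u_3-u_1)^3$ near $0$. This proves (i).

**(ii)** For $\beta=0$, each user takes the lowest available index. Hence $F_0(u)=\sum_im_ie^{u_i}$, with areas

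$$
m_1=\frac\pi6,\qquad m_2=\frac{\sqrt3}4,\qquad m_3=\frac{\sqrt3}2-\frac\pi6 .
$$

By the arithmetic-geometric mean inequality, the minimum is $3(m_1m_2m_3)^{1/3}$. It is attained only when $e^{u_i}$ is proportional to $1/m_i$, and this point satisfies $u_1<u_2<u_3$.

The function $F_0$ tends to infinity on $\bar u=0$, and $F_0\le F_\beta\le e^\beta F_0$. For small $\beta$, all ordered minimizers of $F_\beta$ therefore lie in a small ball around that point, on which the entries differ by more than $2\beta$. On this ball the lowest available index still wins. So $F_\beta=\sum_im_i(\beta)e^{u_i}$ there, and strict convexity gives uniqueness. ∎

## Appendix C: Proof of Lemma 4

Constants may depend on $b$ and $M$. Put $\mu=(1+\gamma)F^*/A_0$ and $\kappa=2\gamma F^*$. On a torus $\mathbb T$, consider

$$
\mathcal L=\int_{\mathbb T}D-\mu|\mathbb T|+\kappa N .
$$

It suffices to prove $\mathcal L\ge-2\eta|\mathbb T|/A_0$, since every deployment can be scaled so that $|\mathbb T|=2A_0N$.

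Passing to a finite cover, we assume that all periods have length at least $100$. We then take a minimizer of $\mathcal L$ over all deployments on $\mathbb T$, with $N$ free. It exists by compactness and Fatou's lemma.

**Step 1: for fixed $\varepsilon\in(0,\delta)$ and large $\alpha$, all radii are at most $1+\varepsilon$.**

A UAV of radius $1$ has distortion at most $e^{b/2}$ on its footprint. Adding one cannot lower $\mathcal L$, so

$$
\int_{B(x,1)}D\le C\alpha\quad\text{for every }x.\tag{8}
$$

Suppose a footprint $B$ has radius $R>1+\varepsilon$. Put $\rho=R/(1+\varepsilon/2)\ge1+\varepsilon/3$, and call footprints of radius at most $\rho$ small. Outside the small footprints, $D\ge\rho^\alpha$. By (8), every point is therefore within

$$
s=C\sqrt\alpha\,\rho^{-\alpha/2}
$$

of a small footprint. Note that $\alpha s\to0$ uniformly in $R$.

Delete $B$, and enlarge by $s$ all small footprints within distance $s$ of it. The former users of $B$ now pay at most $e^{b/2}(\rho+s)^\alpha\le R^\alpha$, so they lose nothing. By (3), any other user loses at most $C\alpha s(1+D)$, and only users in a disc of radius $4R$ are affected. By (8), the total loss is at most

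$$
C\alpha^2sR^2\le C\alpha^{5/2}\rho^{2-\alpha/2}<\kappa .
$$

This contradicts minimality.

**Step 2: triangulation.**

Take the subdivision dual to the power diagram of the footprints [12], and divide nontriangular faces periodically by diagonals. For each resulting triangle, there is a point at which the powers $\|\omega-q_n\|^2-R_n^2$ of its three vertices are equal and minimal among all UAVs. That point is covered, so the common power is nonpositive. The three footprints therefore have a common point, and

$$
|T|\le(1+\varepsilon)^2A_0 .
$$

If $N'$ UAVs occur as vertices, summing angles shows that there are $2N'$ triangles. Hence

$$
\mathcal L=\kappa(N-N')+\sum_TL_T,\qquad L_T=\int_TD-\mu|T|+\frac\kappa2 .
$$

Call a triangle *bad* if $|T|<A_0-\delta$. The others are good triples. Using only $D\ge0$, we find $L_T\ge c\alpha\delta$ for bad triangles and $L_T\ge-C(\alpha\varepsilon+1)$ for good ones.

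**Step 3: counting defects.**

A *defect* is a bad triangle or a UAV that is not a vertex. Let $K$ be the number of defects.

Suppose a triangle $T$ has no defect within distance $10$. All nearby angles are close to $\pi/3$, so nearby vertices have degree six. The triangulation around $T$ is then a small perturbation of the regular one. In the regular one, all other vertices have distance at least $3/2$ from $T$. Thus only its own three footprints meet $T$, and

$$
L_T+\sum_i\psi(u_i)\sigma_i=\Lambda .
$$

Call such triangles *clean*. By comparing areas, at most $CK$ good triangles are not clean.

Now sum $\sum_i\psi(u_i)\sigma_i$ over all good triangles. A vertex surrounded by good triangles contributes zero. At most $3K$ other vertices occur, and each contributes $O(1)$. Consequently,

$$
\mathcal L\ge\sum_{T\text{ clean}}\Lambda+\big(c\alpha\delta-C\alpha\varepsilon-C\big)K .
$$

Choose $\varepsilon$ small and then $\alpha$ large, so that the coefficient of $K$ is positive. There are at most $2|\mathbb T|/A_0$ clean triangles, which proves the bound.

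If $\eta=0$, a deployment attaining the bound is itself a minimizer of $\mathcal L$. It must have $K=0$ and $\Lambda=0$ on every triangle. ∎

## Appendix D: Proof of Theorem 2

Take $b_0=2\beta_0$. By compactness, it suffices to prove the claims for all late terms of any sequence with $\alpha\to\infty$ and $\gamma\tau\to\beta$. Theorem 1 gives the "only if" part of (a).

**Step 1: the choice of $F^*$.**

Let $F_\beta^*=\min_{\bar u=0}F_\beta(u)$.

For the "if" part of (a), take $F^*=F(0)$. Here $S\ge0$, so $\beta\ge1$ by Example 1, and $S_\beta\ge0$. Lemma 3(i) gives $F^*\to F^*_\beta$.

For the other claims, take $F^*=\min_vF(v)$. In a crystal or a good triple, the points of $T$ within $1/2$ of a vertex lie in only one of the three footprints. Therefore

$$
\int_T\min_{i\le3}D_i\ge c\sum_ie^{u_i}.\tag{9}
$$

Since $\max_iu_i\ge c\alpha\|v\|$ in a crystal, a minimizing offset is $O(1/\alpha)$. For such offsets, $u_i=-\alpha\langle v,p_i\rangle+O(1/\alpha)$, and the limits fill the plane $\bar u=0$. So again $F^*\to F^*_\beta$. In case (b), the parameters of a minimizing crystal, suitably ordered, tend to $u^*$.

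**Step 2: coordinates for good triples.**

For given angles and radii, there is a largest size of $T$ at which the footprints still intersect. Near the regular triple, this is the size at which the three circles pass through one interior point of $T$. Indeed, such a point minimizes the convex function $\max_i\|\omega-q_i\|/R_i$.

Write the largest area as $A_0e^{G(\sigma,x)}$, where $x_i=\ln R_i$. The implicit function theorem shows that $G$ is smooth near $0$. For unit radii, the largest area is $2\prod_i\sin(\pi/3+\sigma_i)$. Together with scaling and symmetry, this gives

$$
G(\sigma,x)=2\bar x-\tfrac23\|\sigma\|^2+O\big(\|\sigma\|^3+\|\sigma\|\|x\|+\|x\|^2\big).\tag{10}
$$

We describe a good triple by

$$
u=\alpha x,\qquad\xi=\sqrt\alpha\,\sigma,\qquad z=\alpha\Big(G-\ln\frac{|T|}{A_0}\Big)\ge0 .
$$

Let $\psi$ be uniformly bounded, and let $u_i^\pm$ denote positive and negative parts. For small $\delta$, (10) implies

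$$
\alpha\ln\frac{|T|}{A_0}\le\sum_iu_i^+-\frac12\sum_iu_i^--\frac13\|\xi\|^2-z .
$$

For small $|y|$, we have $1-e^y\ge\min(-2y,-y/2)$. With (9), we obtain

$$
\Lambda\ge c\sum_ie^{u_i}-C\sum_iu_i^++c\Big(\sum_iu_i^-+\|\xi\|^2+z\Big)-C .
$$

Thus $\Lambda>0$ outside a fixed bounded set of $(u,\xi,z)$. On bounded sets, $\Lambda$ converges uniformly to

$$
\Lambda_\infty=F_\beta(u)-F_\beta^*(1+\bar u)+F_\beta^*\Big(\frac{\|\xi\|^2}3+\frac z2\Big).\tag{11}
$$

Since $F_\beta(u)=e^{\bar u}F_\beta(u')$, this limit is nonnegative. It vanishes only when $\bar u=0$, $\xi=0$, $z=0$ and $F_\beta(u)=F_\beta^*$. Lemma 4, with $\psi=0$ and $\eta\to0$, now proves the last assertion of the theorem.

For (a) and (b), it remains to examine fixed small neighborhoods of these zeros. Changing $z$ moves the vertices at speed $O(1/\alpha)$. The integrand in (5) is bounded and piecewise Lipschitz, with jumps only along three circles. Its integral is therefore $O(1/\alpha)$-Lipschitz in $z$, while the area term grows at a rate tending to $F^*_\beta/2$. So $\Lambda$ is strictly increasing in $z$, and we may set $z=0$.

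The triples with $\xi=0$ and $z=0$ are dilated crystals. If the area is multiplied by $a$, then

$$
\Lambda=a^{1+\gamma}F(v)-(1+\gamma)F^*a+\gamma F^* .\tag{12}
$$

**Step 3: proof of (b).**

Near $u^*$, the lowest available UAV serves each user. The three regions are $T\cap B_1$, $(T\cap B_2)\setminus B_1$ and $T\setminus(B_1\cup B_2)$. Their bounding curves meet transversally. Hence, for $\psi$ constant near each $u_i^*$, the function $\Lambda(u,\xi)$ is smooth and converges to (11) with its derivatives. By Lemma 3(ii), it is strictly convex on a fixed ball around $(u^*,0)$ for large $\alpha$.

At a minimizing crystal, (12) shows that $\Lambda=0$ and $\nabla_u\Lambda=0$. With $\psi=0$, the gradient in $\sigma$ at this point is $O(1)$, because (10) gives $\nabla_\sigma G=O(1/\alpha)$ there.

The three numbers $u_i^*$ are distinct. We can therefore choose a bounded step function $\psi$ whose values near them cancel this gradient. The crystal is then a critical point of a strictly convex function. It follows that $\Lambda\ge0$ for all good triples, with equality only for the triangle of this crystal.

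Lemma 4 gives $J^*=\min_vJ(v)$. In an optimal periodic deployment, all triangles are equilateral and carry the same three distinct radii. One triangle then determines its neighbors, which proves uniqueness.

**Step 4: proof of (a).**

At $z=0$, the three footprints share exactly one point. First assign users by the power diagram. The resulting distortion is smooth in $(u,\xi)$.

For $u_i\le u_j$, the optimal assignment transfers to UAV $i$ the part of $T\cap B_i$ between two parallel lines: the line of equal powers and the line of equal distortions. Their distance is

$$
\frac{(1+1/\tau)(R_j^2-R_i^2)}{2\|q_i-q_j\|}.
$$

The saving is therefore $(u_j-u_i)^2$ times a smooth function. Since $\gamma\tau\to\beta\ge1$, this function converges with all derivatives near the origin. Its value at the origin is the same for all pairs.

Consequently, on the cone $u_1\le u_2\le u_3$, the function $\Lambda$ with $\psi=0$ is the restriction of a smooth function converging in $C^4$. Its Taylor polynomial of degree two is invariant under permutations of the vertices. The constant and linear terms vanish by symmetry and (12). Hence this polynomial has the form

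$$
c_1\bar u^2+c_2\|u'\|^2+c_3\|\xi\|^2+c_4\langle u',\sigma\rangle .
$$

By (11), the coefficients $c_1$ and $c_3$ have positive limits. Lemma 2 gives $c_2=2\gamma S/(3\alpha^2)\ge0$. By (10), we have $c_4=O(1)$. Set $\psi(t)=-c_4t$ for $|t|\le1$ and $\psi(t)=0$ otherwise. Since $\sum_i\sigma_i=0$, this removes the mixed term.

If $c_2$ has a positive limit, then $\Lambda>0$ on a fixed punctured neighborhood of the origin.

If $c_2\to0$, Lemma 3(i) shows that the limiting cubic term in $u'$ is at least $c\|u'\|^3$ on the cone. By convergence, the same holds for large $\alpha$ with a smaller $c$. With $Y^2=\bar u^2+\|\xi\|^2$, we obtain

$$
\Lambda\ge cY^2+c\|u'\|^3-C\big(Y\|u'\|^2+Y^2\|u'\|+Y^3+\|u'\|^4\big).
$$

By Young's inequality, this is again positive on a fixed punctured neighborhood.

In both cases $\Lambda\ge0$ for all good triples, with equality only for the regular one. Lemma 4 completes the proof. ∎

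## Appendix E: Proof of Theorem 3

Scale the cube $\Omega$ to volume $N$, and call $\int_\Omega D$ the *cost*. Constants may depend on $d,\alpha,\tau$. We first record two exchange arguments for large $N$.

**(E1)** *A deployment with $N+1$ UAVs can be reduced to at most $N$ at an additional cost of at most $C$.*

Fix $M$ so large that $N/2$ balls of radius $M/\sqrt{1+\tau}$ cover $\Omega$. If more than $N/2$ radii exceed $M$, replace those UAVs by this covering. By (2), this costs nothing. Otherwise, two UAVs of radius at most $M$ lie within bounded distance of each other. Replace them by one footprint of bounded radius containing both.

**(E2)** *The cost of a deployment with $N-1$ UAVs can be lowered by at least $c$ by adding one UAV.*

For a small constant $r_1$, some ball of radius $r_1$ in $\Omega$ has distance at least $r_1$ from all ground positions. On it, $D\ge r_1^\alpha$. Add a concentric footprint of radius $r_1/(2\sqrt{1+\tau})$.

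### Proof of (a)

Take an optimal deployment. By (E1), adding a UAV lowers its cost by at most $C$. Apply this to boundedly many footprints of radius $t/(2\sqrt{1+\tau})$, one at a time. For every fixed $A$, we get

$$
\int_{B(x,At)\cap\Omega}D\,\mathbf 1_{\{D\ge t^\alpha\}}\le C_A\qquad\text{for all }x\text{ and }t>0.\tag{13}
$$

Suppose a footprint $B$ has a large radius $R$. Call a footprint small if its radius is at most $\rho=R/(4\sqrt{1+\tau})$. By (13), the part of $\Omega$ near $B$ that is not covered by small footprints has volume at most $CR^{-\alpha}$.

For each unit grid cube $Q$ meeting $B\cap\Omega$, let $s_Q$ be the largest distance from a point of $Q\cap\Omega$ to the small footprints. Each cube yields an uncovered ball of radius $\min(s_Q,1)$, and these balls have bounded overlap. For large $R$, it follows that all $s_Q<1$ and

$$
\sum_Qs_Q^d\le CR^{-\alpha}.\tag{14}
$$

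Delete $B$. Enlarge each small footprint $B_n$ by the largest $s_Q$ among the cubes within distance $1$ of it. Coverage is restored, and the former users of $B$ pay at most $(1+\tau)^\gamma(\rho+1)^\alpha\le R^\alpha$.

Charge each enlargement to the cube that determines it, and fix $Q$.

- Footprints of radius below $2$ serve a bounded volume near $Q$. By (3), their charge is at most $Cs_Q$.
- For $k\ge1$, those with radius in $[2^k,2^{k+1})$ have total cost at most $C$, by (13). By (3), their charge is at most $C2^{-k}s_Q$.

There are $O(R^d)$ cubes. By Hölder's inequality and (14), the cost rises by at most

$$
C\sum_Qs_Q\le CR^{\,d-1-\alpha/d}.
$$

By (E2) and optimality, it must rise by at least $c$. Since $\alpha>d(d-1)$, this bounds $R$.

### Proof of (b)

Put $\kappa=\alpha J^*/d$. By Lemma 1 and convexity, every deployment on $\Omega$, with any number $N'$ of UAVs, satisfies

$$
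\mathcal L:=\int_\Omega D+\kappa N'\ge J^*N\Big(\frac N{N'}\Big)^{\alpha/d}+\kappa N'\ge(J^*+\kappa)N .\tag{15}
$$

Call a sequence of deployments *efficient* if $\mathcal L=(J^*+\kappa)N+o(N)$. If (b) fails, there is an efficient sequence with only $o(N)$ radii above some $H\ge1$. We will lower $\mathcal L$ by a positive multiple of $N$, contradicting (15).

**Step 1: we may assume that all radii are bounded.**

For any $M>H$, the UAVs above $H$ serve a volume of at most $o(N)M^d+CNM^{-\alpha}$. They therefore serve a volume $o(N)$.

Delete them, and enlarge the other footprints by $s$, where $s\to0$ slowly. Each point still uncovered is the center of an $s$-ball whose part in $\Omega$ lies in that volume. Such points can be covered by $o(N)/s^d=o(N)$ unit balls. The sequence remains efficient. Rename the new bound on its radii $H$.

**Step 2: all but $o(N)$ UAVs serve a volume of at least some $v_0>0$.**

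If a unit grid cube contains more than a sufficiently large constant number of ground positions, replace those UAVs by one of radius $H+\sqrt d$. This lowers $\mathcal L$ by at least $\kappa/2$ per replaced UAV. So only $o(N)$ UAVs lie in such cubes.

If a UAV serves a volume below $v_0$, then every point of its footprint in $\Omega$ is within $Cv_0^{1/d}$ of another footprint. Delete it and enlarge its neighbors by this amount. For small $v_0$, the cost rises by less than $\kappa/2$.

If a positive multiple of $N$ such UAVs existed, we could do this for a well-separated subfamily of size at least $cN$. That would contradict efficiency.

**Step 3: selecting UAVs to lower.**

Pass to a subsequence along which $N^{-1}\sum_n\delta_{R_n}$ converges weakly. The limit is nonzero, because covering $\Omega$ takes at least $cN$ footprints. Let $R^*$ be the top of its support, and fix a small $\varepsilon_1>0$.

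At least $cN$ radii exceed $R^*-\varepsilon_1$, while only $o(N)$ exceed $R^*+\varepsilon_1$. A ball of fixed radius contains boundedly many UAVs that serve a volume of at least $v_0$. We can therefore select at least $cN$ UAVs such that:

- they are at distance greater than $4H+2$ from each other and from $\partial\Omega$;
- each has radius above $R^*-\varepsilon_1$;
- every UAV within distance $4H+2$ of a selected one, itself included, serves a volume of at least $v_0$ and has radius at most $R^*+\varepsilon_1$.

Shrink a selected radius by a small $\eta$. Its remaining users save at least $c_1\eta$ in total, where $c_1$ does not depend on $\varepsilon_1$. The released users have volume $O(\eta)$. By (2), those who lie in another footprint pay at most $C(\varepsilon_1+\eta)$ more each.

For small $\varepsilon_1$ and $\eta$, the net saving is thus at least $c_1\eta/2$, apart from the users who become uncovered.

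**Step 4: the uncovered volume.**

Consider a fixed finite family of balls covering $B(0,H+1)$. Discard those of radius zero, and put

$$
\phi(\omega)=\max_n\big(R_n-\|\omega-q_n\|\big).
$$

Let $\omega_0\in B(0,H)$ be a zero of $\phi$. Every ray from $\omega_0$ must enter a ball whose boundary passes through $\omega_0$. So for each unit vector $e$, one of these balls satisfies $\langle e,q_n-\omega_0\rangle>0$.

By compactness of the sphere, $\phi(\omega)\ge c\|\omega-\omega_0\|$ near $\omega_0$. The zeros in $B(0,H)$ are therefore finite in number. Shrinking all radii by $\eta$ uncovers a volume $O(\eta^d)$ of $B(0,H)$.

The implied constant depends on the family, so we use compactness once more. Fix $\varepsilon>0$ and $j_0\ge1$. Each family has an index $j\ge j_0$ for which $\eta=2^{-j}$ uncovers less than $\eta^{d-\varepsilon}$, and this condition is open in the centers and radii. Covering families with boundedly many balls, bounded centers and radii at most $H$ form a compact set. So $j$ can always be chosen below some $j_1$ independent of $N$.

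Apply this around each selected UAV. Since $\sum_j j^{-2}<\infty$, some $j\in[j_0,j_1]$ works for at least $cN/j^2$ of them, with $c$ independent of $j_0$. Shrink exactly these by $\eta=2^{-j}$.

**Step 5: serving the holes from above.**

Add a covering of $\Omega$ by $O(N/M^d)$ footprints of radius $M=\eta^{-(1+\varepsilon)/d}$. These UAVs add at most $CN\eta^{1+\varepsilon}$ to the term $\kappa N'$. Serving the holes costs, per lowered UAV, at most

$$
CM^\alpha\eta^{d-\varepsilon}=C\eta^{\,d-\varepsilon-\alpha(1+\varepsilon)/d}.
$$

Since $\alpha<d(d-1)$, we can choose $\varepsilon$ so that this exponent exceeds $1$. For large $j_0$, the hole cost is then below $c_1\eta/4$. Altogether, $\mathcal L$ decreases by at least

$$
N\Big(\frac{c\,\eta}{j^2}-C\eta^{1+\varepsilon}\Big)\ge\frac{c\,2^{-j_1}}{2j_1^2}\,N ,
$$

again for large $j_0$. This contradicts (15).

An optimal periodic deployment would give an efficient sequence with bounded radii. By (2), so would an asymptotically optimal sequence with a common height. Neither can exist. ∎
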